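# A short proof of the $O(T^3)$ bound for the economic lot-sizing problem with constant capacities

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short, self-contained proof of the theorem of Van Hoesel and Wagelmans that the economic lot-sizing problem with constant capacities, concave production costs and linear holding costs is solvable in $O(T^3)$ time. An exchange argument shows that the cumulative production of some optimal plan stays within twice the capacity of that of a single greedy plan. Only $O(T)$ states per period remain, and the textbook dynamic programming recursion, evaluated directly, gives the bound. If the production costs are linear apart from the set-up costs, the same recursion can be evaluated in $O(T^2)$ time.

**Key words:** Economic lot-sizing, complexity, proximity.

**AMS Subject classification:** 90B.

## 1 Introduction

The economic lot-sizing problem with constant capacities asks for a cheapest way to meet known demands for one item over $T$ periods, when at most $C$ units can be produced per period. Units may be stored but may not be delivered late, and the inventory is zero at both ends of the horizon. Each period with production incurs a non-negative set-up cost. We consider production costs that are concave in the quantity produced and holding costs that are linear in the inventory. All costs may vary over time.

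With arbitrary time-varying capacities the problem is NP-hard (Florian et al. [6]). For constant capacities, Florian and Klein [5] gave an $O(T^4)$ algorithm, which also allows concave holding costs. Van Hoesel and Wagelmans [11] obtained $O(T^3)$ for linear holding costs. For each of the $O(T^2)$ intervals that may separate two points of zero inventory, they move the one period with fractional production through the interval. They determine how a greedy solution changes at each step, by way of an auxiliary problem, and bound the cost of the updates by an amortized analysis. Van Vyve [12] gave an $O(T^3)$ algorithm for a model with backlogging and several batches per period.

Another approach is dynamic programming over cumulative production levels (Kırca [7]). Mehiri et al. [9] use $O(T^2)$ levels per period. This gives a simple $O(T^3)$ algorithm for set-up plus linear costs, but $O(T^5)$ for concave costs. Papadopoulos [10] treats a more general piecewise concave model by searching staircase Monge matrices. For the present problem, that method takes $O(T^3\alpha(T))$ deterministic or $O(T^3)$ expected time, where $\alpha$ is the inverse Ackermann function.

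We show that $O(T)$ levels per period suffice, namely levels close to those of one greedy plan. The deterministic $O(T^3)$ bound of [11] then follows by trying every pair of levels in consecutive periods. No interval subproblems, updating scheme or matrix searching are needed. For set-up plus linear costs, the bound improves to $O(T^2)$.

Several ingredients are standard. Lemma 1 is the extreme point argument of [5]. The greedy rule is a special case of that of Edmonds [3], and Ahuja and Hochbaum [1] give faster algorithms for the linear problem that it solves. Looking for an optimum near the solution of a linear relaxation is familiar from integer programming (Cook et al. [2]), where it has also been used to shrink dynamic programs (Eisenbrand and Weismantel [4]). Our contribution is the exchange argument of Lemmas 3 and 4, for which we know of no earlier source.

Section 2 fixes the notation. Section 3 describes the greedy plan and shows that only plans close to it need be considered. Section 4 gives the algorithm, and Section 5 closes with some remarks.

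## 2 Preliminaries

The data are the capacity $C>0$ and, for each period $t\in\{1,\dots,T\}$:

- $d_t\ge 0$: the demand;
- $f_t\ge 0$: the set-up cost;
- $h_t$: the unit holding cost;
- $p_t$: the production cost, a concave function on $[0,C]$.

As usual, an arithmetic operation, a comparison or an evaluation of $p_t$ takes constant time.

A *plan* is a vector $x\in[0,C]^T$ of production levels. Period $t$ is *fractional* if $0<x_t<C$. Capital letters denote partial sums, so that $X_t=x_1+\dots+x_t$ and $D_t=d_1+\dots+d_t$, with $X_0=D_0=0$. A plan is *feasible* if $X_t\ge D_t$ for all $t$ and $X_T=D_T$. We assume that $D_t\le tC$ for all $t$, since otherwise no plan is feasible.

The holding costs $\sum_s h_s(X_s-D_s)$ can be absorbed into the production costs (cf. [11]). Define $g_t(0)=p_t(0)$ and

$$g_t(\xi)=f_t+p_t(\xi)+(h_t+\dots+h_T)\,\xi\qquad(0<\xi\le C).$$

Up to a constant, the cost of a plan $x$ is $\sum_t g_t(x_t)$. Because $f_t\ge0$, each $g_t$ is concave on $[0,C]$. We write

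$$c_t=g_t(C)-g_t(0)$$

for the cost of a full batch in period $t$.

The following form of the fractional production property of [5] will be used twice.

**Lemma 1** *Let $Q=\{x\in[0,C]^n: L_s\le X_s\le U_s \text{ for } s=1,\dots,n\}$ be non-empty, where infinite bounds are allowed. Every concave function on $Q$ has a minimizer $x$ such that, for any two fractional periods $a<b$, there is an $s$ with $a\le s<b$ and $X_s\in\{L_s,U_s\}$.*

**Proof.** Every point of the polytope $Q$ is a convex combination of vertices, so some vertex $x$ is a minimizer. If the property failed for $a<b$, a small amount could be moved from $a$ to $b$, and also from $b$ to $a$, without leaving $Q$. Then $x$ would not be a vertex. □

## 3 Greedy algorithm

We construct a reference plan $z$ by acting as if production in period $t$ cost $c_t/C$ per unit.

**Greedy algorithm**
Start with $z_t=C$ for all $t$. Treat the periods once each, in order of non-increasing $c_t$. When period $a$ is treated, reduce $z_a$ as far as the demand permits, that is, by

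$$\min\{C,\ \min_{s\ge a}(Z_s-D_s)\}.$$

This takes $O(T^2)$ time. From now on, $z$ denotes the resulting plan.

**Example**
Table 1 shows the result for the instance used in [11], which has $C=5$. The periods are treated in the order 1, 5, 4, 2, 6, 7, 3.

Table 1: The greedy plan

| $t$ | 1 | 2 | 3 | 4 | 5 | 6 | 7 |
|---|---|---|---|---|---|---|---|
| $d_t$ | 0 | 4 | 2 | 1 | 4 | 5 | 2 |
| $c_t$ | 19 | 12 | 5 | 13 | 17 | 12 | 10 |
| $z_t$ | 0 | 5 | 5 | 1 | 0 | 5 | 2 |

**Lemma 2** *The plan $z$ is feasible. If it remains a feasible plan when some positive amount is moved from period $a$ to period $b$, then $c_a\le c_b$.*

**Proof.** The algorithm maintains $Z_s\ge D_s$ for all $s$. If $z_a>0$, then just after the treatment of $a$ we had $Z_s=D_s$ for some $s\ge a$, and none of the periods $1,\dots,s$ was reduced afterwards. Taking $a$ to be the last period with $z_a>0$ gives $Z_T=Z_s=D_s\le D_T$. If there is no such period, then $Z_T=0\le D_T$. Hence $z$ is feasible.

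Now suppose that a move from $a$ to $b$ is feasible and $c_a>c_b$. Then $z_a>0$, so there is an $s\ge a$ as above. Also $z_b<C$, so $b$ was reduced, and this happened after the treatment of $a$. Therefore $a\le s<b$, and the move takes $Z_s$ below $D_s$, a contradiction. □

We will bring an arbitrary feasible plan closer to $z$ by moving $C$ units at a time. The next lemma shows that such a move can be priced as a move of one full batch, even if the units are spread over many periods. It does not involve the demands.

**Lemma 3** *Let $x$ be a plan, and let $A$ and $B$ be sets of periods.*

*(a) If $\sum_{i\in A}(C-x_i)\ge C$, then the levels in $A$ can be raised by non-negative amounts with sum $C$, staying at most $C$, so that the cost increases by at most $c_a$ for some $a\in A$.*

*(b) If $\sum_{i\in B}x_i\ge C$, then the levels in $B$ can be lowered by non-negative amounts with sum $C$, staying at least $0$, so that the cost decreases by at least $c_b$ for some $b\in B$.*

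**Proof.** (a) We may assume that $A$ is an inclusion-minimal set satisfying the hypothesis. Write its unused capacity as $\sum_{i\in A}(C-x_i)=C+e$. By minimality,

$$0\le e<C-x_i\qquad\text{for all } i\in A.$$

Apply Lemma 1 to the periods in $A$, with their total production fixed and no other bounds on the partial sums. This redistributes the production in $A$, without increasing the cost, so that at most one period of $A$ is fractional. The unused capacity is still at least $C$, and a fractional period accounts for less than $C$ of it. Hence some period $a\in A$ now produces nothing.

Produce a full batch in $a$, at cost $c_a$, and call the result $y$. The unused capacity in $A$ is now $e$, so $C-y_i\le e<C-x_i$ for all $i\in A$. Thus no level is lower in $y$ than in $x$.

(b) Part (a) uses only the concavity of the costs. Apply it to the levels $C-x_i$ and the concave functions $\xi\mapsto g_i(C-\xi)$, for which a full batch costs $-c_i$. □

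**Lemma 4** *Every feasible plan can be changed, without increasing its cost, into a feasible plan $x$ with $|Z_t-X_t|\le 2C$ for all $t$.*

**Proof.** Let $x$ be feasible, put $\Delta_s=Z_s-X_s$, and suppose that $|\Delta_t|>2C$. Let $u$ be the last index before $t$, and $v$ the first index after $t$, at which $|\Delta_s|\le C$. These exist because $\Delta_0=\Delta_T=0$. Consecutive values of $\Delta$ differ by at most $C$, so

$$\text{for } u<s<v,\quad |\Delta_s|>C \text{ and } \Delta_s \text{ has the sign of } \Delta_t. \tag{1}$$

Consider the blocks $\{u+1,\dots,t\}$ and $\{t+1,\dots,v\}$. The sums of $z_i-x_i$ over these blocks are $\Delta_t-\Delta_u$ and $\Delta_v-\Delta_t$. One of these sums exceeds $C$; let $A$ be the set of periods in that block with $x_i<z_i$. The other sum is below $-C$; let $B$ be the set of periods in that block with $x_i>z_i$. Thus $A$ lies in the first block if $\Delta_t>0$, and in the second if $\Delta_t<0$. We have

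$$\sum_{i\in A}(C-x_i)\ge\sum_{i\in A}(z_i-x_i)>C,\qquad \sum_{i\in B}x_i\ge\sum_{i\in B}(x_i-z_i)>C.$$

Use Lemma 3 to add $C$ units in $A$ and to remove $C$ units in $B$. The cost increases by at most $c_a-c_b$, for some $a\in A$ and $b\in B$.

*The new plan is feasible.* Only the sums $X_s$ with $u<s<v$ can change. Each changes by at most $C$, upwards if $\Delta_t>0$ and downwards if $\Delta_t<0$. By (1), its new value lies between $X_s$ and $Z_s$, and is therefore at least $D_s$.

*The new plan is not more expensive.* We have $z_a>x_a\ge0$ and $z_b<x_b\le C$, so in $z$ a small amount can be moved from $a$ to $b$. This changes only sums $Z_s$ with $u<s<v$, and by (1) it moves them towards $X_s$. Hence the move keeps $z$ feasible, and Lemma 2 gives $c_a\le c_b$.

The exchange increases no $|\Delta_s|$ and reduces $|\Delta_t|$ by exactly $C$. So $\sum_s|\Delta_s|$ drops by at least $C$, and finitely many exchanges give the required plan. □

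## 4 Global algorithm

The algorithm first computes $z$ and a set $S_t$ of candidate values for each $X_t$. It then finds a cheapest plan through these sets.

### 4.1 The states

Let $R=\{D_0,\dots,D_T,Z_0,\dots,Z_T\}$. Define $S_0=\{0\}$, $S_T=\{D_T\}$ and, for $0<t<T$,

$$S_t=\{X:\ X\ge D_t,\ \ |X-Z_t|\le 2C,\ \ X\equiv r \ (\mathrm{mod}\ C)\text{ for some } r\in R\}.$$

Here $X\equiv r \pmod C$ means that $X-r$ is an integer multiple of $C$; the data need not be integral. Each $r\in R$ contributes at most five values, so $|S_t|\le 10(T+1)$.

**Lemma 5** *There is an optimal plan $x$ with $X_t\in S_t$ for all $t$.*

**Proof.** Apply Lemma 1 to the cost function, with $L_T=U_T=D_T$ and

$$L_s=\max\{D_s,Z_s-2C\},\qquad U_s=Z_s+2C\qquad(0<s<T).$$

The set $Q$ consists of the feasible plans that satisfy the bound of Lemma 4, and it contains $z$. By that lemma, the minimizer $x$ is an optimal plan. It remains to check the congruences.

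Call $s$ an *anchor* if $s=0$ or $X_s\in\{L_s,U_s\}$. Then $T$ is an anchor, and at every anchor $X_s$ is congruent to $D_s$ or $Z_s$. Any other $t$ lies between consecutive anchors $u<t<v$. By Lemma 1, at most one of the periods $u+1,\dots,v$ is fractional. So one of the blocks $\{u+1,\dots,t\}$ and $\{t+1,\dots,v\}$ has only the levels $0$ and $C$, and $X_t$ is congruent to $X_u$ or $X_v$. □

### 4.2 The recursion

**Theorem 1** *The economic lot-sizing problem with constant capacities, non-negative set-up costs, concave production costs and linear holding costs can be solved in $O(T^3)$ time.*

**Proof.** Compute $z$. Divide the numbers in $R$ by $C$ with remainder, and sort the remainders. These numbers lie in $[0,TC]$, so this takes $O(T^2)$ time even by repeated subtraction. Every element of $S_t$ has the form $kC+\rho$, where $\rho$ is one of the remainders and $k$ is an integer with $|k-\lfloor Z_t/C\rfloor|\le2$. Hence each $S_t$ can be listed, in increasing order, in $O(T)$ time.

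Put $F_0(0)=0$. For $t=1,\dots,T$ and $X\in S_t$, compute

$$F_t(X)=\min\{F_{t-1}(Y)+g_t(X-Y):\ Y\in S_{t-1},\ 0\le X-Y\le C\}, \tag{2}$$

where an empty minimum is $\infty$. Then $F_T(D_T)$ is the least cost of a plan with $X_t\in S_t$ for all $t$. All such plans are feasible, and by Lemma 5 one of them is optimal. An optimal plan is recovered by tracing back the minimizers in (2). There are $O(T^2)$ values $F_t(X)$, and each is a minimum of $O(T)$ terms. □

### 4.3 Linear production costs

**Corollary 1** *If, in addition, every $p_t$ is linear, then the problem can be solved in $O(T^2)$ time.*

**Proof.** Only the evaluation of (2) needs more than $O(T^2)$ time above. Now $g_t(0)=0$ and $g_t(\xi)=f_t+q_t\xi$ for $\xi>0$, with $q_t$ a constant. Separating zero from positive production, as in [9], gives

$$F_t(X)=\min\Big\{F_{t-1}(X),\ \ f_t+q_tX+\min_{Y\in S_{t-1}\cap[X-C,\,X)}\big(F_{t-1}(Y)-q_tY\big)\Big\},$$

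where $F_{t-1}(X)=\infty$ if $X\notin S_{t-1}$.

Scan $S_t$ and $S_{t-1}$ together in increasing order. The window $[X-C,X)$ only moves to the right, so the standard sliding window method applies. Keep a list of candidates $Y$, with keys $F_{t-1}(Y)-q_tY$. When the right end of the window passes a new $Y$, delete from the back all candidates whose key is at least as large, and append $Y$. Then delete from the front all candidates below $X-C$. The keys increase along the list, so its first element, if any, attains the inner minimum. Each $Y$ is inserted and deleted at most once, and a period takes $O(T)$ time. □

## 5 Concluding remarks

The $O(T^3)$ bound follows from one structural fact: some optimal plan has its inventory within $2C$ of that of the greedy plan in every period. Linear holding costs make the cost a sum of functions of the separate production levels. Equal capacities ensure that a batch removed in one place exactly replaces a batch added in another. As in [11], concave holding costs are not covered.

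The evaluation of (2) can also be accelerated for general concave production costs, at the price of a less elementary tool. Papadopoulos [10, Proposition 3.7] derives the following from the matrix searching algorithm of Klawe and Kleitman [8]. Suppose that we are given two sorted lists of at most $n$ numbers $X$ and $Y$, finite values $F(Y)$, and a concave function $g$ on $[0,C]$ that can be evaluated in constant time. Then the minima of $F(Y)+g(X-Y)$ over all $Y$ with $0\le X-Y\le C$ can be found, for all $X$ together, in $O(n\alpha(n))$ time. Applied to (2), after discarding the states of infinite cost, this solves the problem of Theorem 1 in $O(T^2\alpha(T))$ time. Theorem 1 and Corollary 1 do not depend on this result.
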